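# Stochastic Gradient Tracking over State-Dependent Directed Networks: The Exact Bias and Its Removal by Hybrid Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile and event-triggered networks, the communication graph depends on the agents' states and therefore on their gradient noise. We determine the effect of this dependence. To every linear method with fading memory we associate a number $\mathfrak b$. Under Gaussian noise and small step sizes, the network can hold the agents at a point if and only if the gradient there is at most $\mathfrak b$ noise standard deviations. We characterize when $\mathfrak b=0$. For stochastic push–pull on $n$ agents with uniform weights, the worst-case value is $n^{\Theta(n)}$, and the method can be unstable on scalar least squares. Decreasing the step size does not help. In contrast, the hybrid variance-reduced method TV-HSGT of Shi, Yuan, Zhu and Wen attains, for slow drift, the centralized minimax dynamic regret on every state-dependent network, up to an absolute constant. Ordinary momentum provably does not.

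## 1 Introduction

The AB, or push–pull, method is a standard tool for optimization over directed networks [2, 3]. It mixes decisions with row-stochastic weights and tracks gradients with column-stochastic weights, so no Perron vector has to be estimated. With exact gradients it converges linearly along any sequence of strongly connected graphs [4, 5]. How that sequence is generated is then irrelevant.

With stochastic gradients [6, 7] the picture is less clear. Several bounds contain a noise floor that does not vanish with the step size. On a fixed graph this floor is an artifact of the analysis [8, 9], as discussed in [10]. Other works reduce it by momentum [11], and recent studies of time-varying graphs include [12, 13]. Shi, Yuan, Zhu and Wen [1] combine push–pull with the hybrid estimator of [18, 19] for online problems. Their method, TV-HSGT, has a regret term $O(\beta^2\sigma^2T)$, where $\beta$ is the mixing parameter and $\sigma^2$ the noise variance. The hidden constant depends on $\beta$, the step size and the network. Their bound therefore leaves open whether variance reduction achieves anything that a smaller step size does not.

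We answer this question for networks that react to the agents, as happens when links are set by position, ranking or triggering rules. State-dependent communication has been studied with doubly stochastic weights [14, 15]. The closest work known to us is by Morral, Bianchi and Fort [16]. They show that random row-stochastic weights, possibly depending on past estimates, can move the limit of diffusion algorithms. Those algorithms have no tracking and can be biased even without noise. The bias studied here is caused by noise alone, in methods that are exact on every graph sequence. A related effect occurs in Byzantine optimization, where momentum is a remedy [17]. Here every agent is honest and every graph is strongly connected.

**Table 1.** Comparison with related results.

| Works | Weights | Graphs | Conclusion |
|---|---|---|---|
| [8, 9] | row and column stochastic | fixed | linear speedup |
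| [1] | row and column stochastic | given sequence | regret bound with a noise floor |
| [14, 15] | doubly stochastic | state-dependent | convergence |
| [16] | row stochastic, no tracking | random, state-dependent | shifted limit points |
| This paper | row and column stochastic | any state-dependent rule | exact bias; optimal regret |

The contributions are as follows.

1. We find the exact small-step regret, and the exact set of points that the network can enforce, for every linear method with fading memory (Theorem 1). The bias vanishes if and only if the eventual weight of each gradient is fixed before its sample is drawn. For push–pull this becomes a system of linear equations (Corollary 1).
2. We give a memoryless rule that exchanges two links and biases stochastic push–pull by $n!/e^{O(n)}$ standard deviations, for every nonincreasing, nonsummable step-size sequence. On least squares the same rule makes the regret superlinear (Theorem 2).
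3. We prove that TV-HSGT is minimax optimal for slow drift on every state-dependent network, with linear speedup and an absolute leading constant (Theorem 4 and Corollary 2). Replacing its estimator by ordinary momentum loses a factor that grows with the condition number and the imbalance of the weights (Theorem 3).

Section 2 states the problem, and Section 3 describes the algorithms and the network model. Section 4 contains the analysis, Section 5 evaluates the examples, and Section 6 concludes.

## 2 Problem Formulation

A network of $n\ge2$ agents tracks the minimizers $x_t^*$ of

$$f_t(x)=\frac1n\sum_{i=1}^nf_{i,t}(x),\qquad f_{i,t}(x)=\mathbb E\,\hat f_{i,t}(x;\xi_{i,t}),\qquad x\in\mathbb R^d. \tag{1}$$

The functions $f_{i,t}$ are deterministic, and the samples $\xi_{i,t}$ are mutually independent. The gradient noise is $\delta_{i,t}(x)=\nabla\hat f_{i,t}(x;\xi_{i,t})-\nabla f_{i,t}(x)$.

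**Definition 1 (Dynamic regret).** For decisions $x_{i,t}$, let

$$R_T=\max_i\sum_{t=1}^T\mathbb E\big[f_t(x_{i,t})-f_t(x_t^*)\big].$$

As in [1], time variation is measured by

$$q_t=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,\qquad Q_T=\sum_{t<T}q_t^2. \tag{2}$$

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex.

**Assumption 2.** For all $i,t,x,y$, we have $\mathbb E\,\delta_{i,t}(x)=0$ and

$$\mathbb E\|\nabla\hat f_{i,t}(x;\xi_{i,t})-\nabla\hat f_{i,t}(y;\xi_{i,t})\|^2\le L^2\|x-y\|^2,\qquad\mathbb E\|\delta_{i,t}(x_t^*)\|^2\le\sigma^2.$$

These are the assumptions of [1], except that the variance is bounded only at the minimizer. They imply that $f_{i,t}$ is $L$-smooth and that $\mathbb E\|\delta_{i,t}(x)-\delta_{i,t}(y)\|^2\le L^2\|x-y\|^2$. Put $\kappa=L/\mu$.

Norms are Euclidean or Frobenius, and $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$. Local vectors such as $x_{i,t}$ form the rows of a matrix $X_t$, and $\bar x_t$ is their mean.

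## 3 Algorithms

Let $g_t$ have rows $g_{i,t}=\nabla\hat f_{i,t}(x_{i,t};\xi_{i,t})$. Starting from $X_0=\mathbf 1x_0^\top$ and $Y_0=Z_0=g_0$, the tracking scheme of [1] is

$$X_{t+1}=A_t(X_t-\alpha_tY_t),\qquad Y_{t+1}=B_t(Y_t+Z_{t+1}-Z_t). \tag{3}$$

The step size is a constant $\alpha$ unless stated otherwise. TV-HSGT uses the hybrid estimator

$$z_{i,t+1}=g_{i,t+1}+(1-\beta)\big(z_{i,t}-\nabla\hat f_{i,t+1}(x_{i,t};\xi_{i,t+1})\big), \tag{4}$$

with $\beta\in(0,1]$. We compare it with ordinary momentum,

$$z_{i,t+1}=\beta g_{i,t+1}+(1-\beta)z_{i,t}. \tag{5}$$

For $\beta=1$, both reduce to stochastic push–pull, abbreviated S-AB.

**Assumption 3.** Each *configuration* $G_t=(A_t,B_t)$ consists of a row-stochastic and a column-stochastic matrix. Their positive entries are at least $a>0$ and correspond to the edges of a strongly connected digraph with all self-loops.

**Definition 2 (Schedules).** Let $\mathcal F_t$ be generated by an independent seed and the samples of rounds $0,\dots,t$. A sequence $(G_t)$ is an *adaptive schedule* if each $G_t$ is $\mathcal F_t$-measurable. It is *exogenous* if it depends only on the seed.

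Any rule based on the current and past states is adaptive. Under such a rule, $X_{t+1}$ is $\mathcal F_t$-measurable.

**Definition 3 (Linear methods).** Fix a finite family $\mathcal N$ of configurations. A *linear method with fading memory* has the form

$$X_t=\mathbf 1x_0^\top-\alpha\sum_{s<t}K_{t,s}\,g_s, \tag{6}$$

where $K_{t,s}\in\mathbb R^{n\times n}$ depends only on $G_0,\dots,G_{t-1}$. We require constants $C$, $\lambda\in(0,1)$, $\underline\eta>0$ and, for every sequence $\mathbf G$ in $\mathcal N$, vectors $\psi_s=\psi_s(\mathbf G)$ such that:

- **(L1) Consensus.** $\|\psi_s\|\le C$ and $\|K_{t,s}-\mathbf 1\psi_s^\top\|\le C\lambda^{t-s}$.
- **(L2) Fading memory.** $\|\psi_s(\mathbf G)-\psi_{s'}(\mathbf G')\|\le C\lambda^r$ whenever $s,s'\ge r$ and $G_{s+k}=G'_{s'+k}$ for $-r\le k<r$.
- **(L3) Equal weighting of agents.** There are $\eta_s\ge\underline\eta$ with $\|\sum_{s=u}^v(\psi_s-\eta_s\mathbf 1/n)\|\le C$ for all $u\le v$.

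The vector $\psi_s$ lists the eventual weights of the gradients of round $s$. Such limiting weights go back to [21]. By (L2), the limit

$$\Psi(\omega)=\lim_{r\to\infty}\psi_r(\omega_{-r},\omega_{-r+1},\dots)$$

exists for every two-sided sequence $\omega\in\mathcal N^{\mathbb Z}$. We call the method *predictable* if $\Psi(\omega)$ depends only on $(\omega_k)_{k<0}$.

## 4 Convergence Analysis

Subsection 4.1 collects the tools, and Subsection 4.2 proves the main results. All lemmas are proved in the Appendix.

### 4.1 Preliminary Lemmas

Write $A_{t:s}=A_{t-1}\cdots A_s$, with $A_{s:s}=I$, and define $B_{t:s}$ in the same way. Put $\pi_t=B_{t:0}\mathbf 1/n$. The first lemma is standard; see [5, 21, 22].

**Lemma 1.** Let $\lambda=(1-a^n)^{1/n}$. Every sequence satisfying Assumption 3 has stochastic vectors $\phi_s$ with $\phi_{s+1}^\top A_s=\phi_s^\top$ and

$$\|A_{t:s}-\mathbf 1\phi_s^\top\|\le4\sqrt n\,\lambda^{t-s},\qquad\|B_{t:s}-\pi_t\mathbf 1^\top\|\le4\sqrt n\,\lambda^{t-s},\qquad[\pi_t]_i\ge a^n/n.$$

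The vector $\phi_s$ depends on future graphs. Under an adaptive schedule it therefore depends on present and future samples.

For a random sequence indexed within $\{0,\dots,T\}$, write $[u]=(\sum_t\mathbb E\|u_t\|^2)^{1/2}$.

**Lemma 2.** Let $0<\theta\le1$.

(a) If $\|u_{t+1}\|\le(1-\theta)\|u_t\|+\|v_t\|$ on every sample path, then $[u]\le\|u_0\|_{L^2}/\sqrt\theta+[v]/\theta$.

(b) If $u_0=0$ and $u_{t+1}=(1-\theta)u_t+m_{t+1}$ with martingale differences $m_t$, then $[u]\le[m]/\sqrt\theta$.

(c) If $f$ is $\mu$-strongly convex and $L$-smooth and $0<\tau\le1/L$, then $x\mapsto x-\tau\nabla f(x)$ is $(1-\tau\mu)$-Lipschitz. In particular, $\|r+\nabla f(x-\tau r)-\nabla f(x)\|\le(1-\tau\mu)\|r\|$.

Call a random sequence *tame* if $\sum_{t\le T}\mathbb E\|u_t\|^2=O(T)$.

**Lemma 3.** Let $\alpha_t>0$ be nonincreasing with limit $\alpha_\infty$, and suppose $S_T=\sum_{t<T}\alpha_t\to\infty$. Given finitely many tame sequences, there are times $T_k\to\infty$ such that, for each sequence, $\mathbb E\|u_{T_k}\|^2$ is bounded and

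$$\langle u\rangle=\lim_k\frac1{S_{T_k}}\sum_{t<T_k}\alpha_t\,\mathbb Eu_t$$

exists. Moreover,

$$\langle u_{t+1}\rangle=\langle u_t\rangle,\qquad\langle\alpha_tu_t\rangle=\alpha_\infty\langle u\rangle,\qquad\|\langle u\rangle\|^2\le\limsup_T\frac1T\sum_{t<T}\mathbb E\|u_t\|^2.$$

**Lemma 4.** Put $B_{-1}=I$, $J_{s,s}=B_{s-1}$, and $J_{t,s}=B_{t:s}(B_{s-1}-I)$ for $t>s$. Then (3) gives $Y_t=\sum_{s\le t}J_{t,s}Z_s$, with $\|J_{t,s}\|\le C\lambda^{t-s}$. S-AB satisfies Definition 3 with $\eta_s=n\phi_s^\top\pi_s\ge a^n$ and

$$\psi_s^\top=\phi_s^\top+\sum_{r\ge s}\phi_r^\top B_{r:s}(B_{s-1}-I). \tag{7}$$

### 4.2 Main Results

#### The exact bias of a linear method

Fix a linear method and a configuration $G^\circ\in\mathcal N$. Let $\gamma_0,\gamma_1,\dots$ be independent $N(0,I_n)$ vectors. An *$m$-round policy* chooses $G_s\in\mathcal N$ from $\gamma_0,\dots,\gamma_s$ and an independent seed when $s<m$, and plays $G^\circ$ afterwards. Define

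$$\mathfrak b_m=\sup_{m\text{-round policies}}\frac{-\mathbb E\sum_{s<m}\psi_s^\top\gamma_s}{\mathbb E\sum_{s<m}\psi_s^\top\mathbf 1}. \tag{8}$$

For large $m$, (L1) and (L3) show that the denominator has order $m$ and that $0\le\mathfrak b_m\le C$. These numbers depend only on the method and on $\mathcal N$.

Now consider a static problem $f_{i,t}=f_i$ satisfying Assumptions 1 and 2, with additive noise $\delta_{i,t}\sim N(0,\nu^2I_d)$ and $\nu>0$. Put

$$F=f-f(x^*),\qquad\Phi(b)=\max\{F(x):\|\nabla f(x)\|\le\nu b\}.$$

The function $\Phi$ is continuous because $\nabla f$ has a Lipschitz inverse. Divide time into blocks of length $m$, and write $w_k=x_{1,km}$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{km-1}]$.

**Lemma 5.** Let $m$ be large and $\alpha\le m^{-2}$. The following hold with constants $c,C>0$ independent of $m$, $\alpha$, $k$ and the adaptive schedule.

First, $\|w_k\|_{L^2}\le C$, and $\|x_{i,t}-w_k\|_{L^2}\le C/m$ throughout block $k$.

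Second, there are random variables $\Theta_k\in[cm,Cm]$ and $W_k\in\mathbb R^d$ such that, for every $U$ with Lipschitz gradient,

$$\mathbb EU(w_{k+1})\le\mathbb EU(w_k)-\alpha\,\mathbb E\big[\nabla U(w_k)^\top(\Theta_k\nabla f(w_k)+W_k)\big]+C_U\,\alpha. \tag{9}$$

Third, every $\mathcal F_{km-1}$-measurable unit vector $u$ satisfies

$$-\mathbb E_k[u^\top W_k]\le\nu\,\mathfrak b_m\,\mathbb E_k\Theta_k. \tag{10}$$

For any such $u$ and any $b<\mathfrak b_m$, the schedule in block $k$ can be chosen so that the left side of (10) is at least $\nu b\,\mathbb E_k\Theta_k$.

Call a point $x^\circ$ *enforceable* if

$$\lim_{\alpha\to0}\ \inf_{\text{adaptive schedules}}\ \limsup_{t\to\infty}\ \max_i\mathbb E\|x_{i,t}-x^\circ\|^2=0.$$

**Theorem 1.** For every linear method with fading memory, the limit $\mathfrak b=\lim_m\mathfrak b_m$ exists. For every problem as above, and for schedules with values in $\mathcal N$:

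(i) The worst-case regret satisfies

$$\lim_{\alpha\to0}\ \sup_{\text{adaptive schedules}}\ \limsup_{T\to\infty}\frac{R_T}T=\Phi(\mathfrak b).$$

Over exogenous schedules the same limit is zero.

(ii) A point $x^\circ$ is enforceable if and only if $\|\nabla f(x^\circ)\|\le\nu\mathfrak b$.

(iii) $\mathfrak b=0$ if and only if the method is predictable.

*Proof.* **Upper bound.** Fix $b>\liminf\mathfrak b_m$. Take $m$ large along a subsequence on which $\mathfrak b_m/b$ stays below a constant less than one. Let $U=(\sqrt F-\sqrt{\Phi(b)})_+^2$, so that

$$\nabla U=\big(1-\sqrt{\Phi(b)/F}\big)_+\nabla f.$$

Since $2\mu F\le\|\nabla f\|^2\le2LF$, both $\sqrt F$ and $\nabla U$ are Lipschitz, and $\|\nabla U\|\|\nabla f\|\ge2\mu U$.

Wherever $\nabla U\ne0$ we have $F>\Phi(b)$, and hence $\|\nabla f\|>\nu b$. Apply (10) in the direction of $\nabla f(w_k)$ and substitute into (9). This gives

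$$\mathbb EU(w_{k+1})\le(1-c\alpha m)\,\mathbb EU(w_k)+C\alpha.$$

Thus $\limsup_k\mathbb EU(w_k)\le C/m$. Since $\sqrt F\le\sqrt{\Phi(b)}+\sqrt U$, every $\alpha\le m^{-2}$ satisfies

$$\limsup_t\big(\mathbb EF(x_{i,t})\big)^{1/2}\le\sqrt{\Phi(b)}+C/\sqrt m.$$

The upper limit in (i) is therefore at most $\Phi(\liminf\mathfrak b_m)$. For an exogenous schedule, the construction in Lemma 5 gives $\mathbb E_kW_k=0$. The argument then applies with every $b>0$.

**Steering.** We use Blackwell's approachability strategy [23]. Suppose $\|\nabla f(x^\circ)\|<\nu\limsup\mathfrak b_m$, and take $m$ large with $\|\nabla f(x^\circ)\|<\nu\mathfrak b_m$. In block $k$, let $u$ be the direction of $x^\circ-w_k$. Choose the schedule so that

$$-\mathbb E_k[u^\top W_k]\ge\|\nabla f(x^\circ)\|\,\mathbb E_k\Theta_k.$$

Strong convexity then gives

$$\mathbb E_k\big[(w_k-x^\circ)^\top(\Theta_k\nabla f(w_k)+W_k)\big]\ge\mu\|w_k-x^\circ\|^2\,\mathbb E_k\Theta_k.$$

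Inequality (9) with $U(x)=\|x-x^\circ\|^2$ yields $\limsup_k\mathbb E\|w_k-x^\circ\|^2\le C/m$. Hence $x^\circ$ is enforceable.

The enforceable set is closed, and it contains $x^*$ by the exogenous case. It therefore contains every point with $\|\nabla f\|\le\nu\limsup\mathfrak b_m$. The lower limit in (i) is thus at least $\Phi(\limsup\mathfrak b_m)$. Comparing the two bounds for $f(x)=x^2/2$ shows that $\mathfrak b_m$ converges. This proves (i) and the "if" part of (ii).

**No other point is enforceable.** Suppose $x^\circ$ is enforceable and $\|\nabla f(x^\circ)\|>\nu\mathfrak b$. Let $u$ be the direction of $\nabla f(x^\circ)$. For large $m$, (9) and (10) with $U(x)=u^\top x$ give

$$\mathbb E\,u^\top(w_{k+1}-w_k)\le-\alpha\big(cm-Cm\,\mathbb E\|w_k-x^\circ\|-C\big).$$

Take $m$ large, then $\alpha$ small, and then a schedule that keeps the agents near $x^\circ$. The right side is eventually below a negative constant. This contradicts $\|w_k\|_{L^2}\le C$.

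**Part (iii).** If the method is predictable, (L2) places $\psi_s$ within $C\lambda^s$ of a vector independent of $\gamma_s$. The numerator in (8) is then bounded, so $\mathfrak b=0$.

Otherwise there are $\omega,\omega'$ that agree at negative times, and an index $i$ with $\Delta=\Psi_i(\omega)-\Psi_i(\omega')>0$. Let $m$ be a multiple of $2r$, and split time into intervals of length $2r$. In the first half of each interval, play $\omega_{-r},\dots,\omega_{-1}$. At the next time $s$, inspect $[\gamma_s]_i$. Play $\omega_0,\dots,\omega_{r-1}$ if it is negative, and $\omega'_0,\dots,\omega'_{r-1}$ otherwise.

All Gaussian coordinates that are not inspected are independent of the schedule, so they contribute zero to (8). By (L2), each inspected coordinate contributes at least $\Delta/3-C\lambda^r$. This is positive for a large fixed $r$. The numerator then grows linearly in $m$, so $\mathfrak b>0$. ∎

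**Corollary 1.** Suppose some configuration in $\mathcal N$ has an invertible matrix $B$. Then S-AB has $\mathfrak b=0$ if and only if there are a stochastic vector $\phi$ and a vector $h$ such that

$$A^\top\phi=\phi,\qquad h-B^\top h-\phi\in\mathbb R\mathbf 1\qquad\text{for all }(A,B)\in\mathcal N. \tag{11}$$

The proof is in the Appendix.

**Remark 1.** In this setting, two row-stochastic matrices with different Perron vectors already force a bias. Condition (11) holds for a single configuration, and it holds when every $A$ is doubly stochastic. Stochastic gradient-push [22] has $K_{t,s}=\operatorname{diag}(n\pi_t)^{-1}B_{t:s}$ and $\psi_s=\mathbf 1/n$, so it is predictable on every family. The Perron normalization that push–pull avoids is thus one way to prevent the bias.

#### The size of the bias for push–pull

Let $n\ge6$ and $N=n-2$, and call agents $n-1$ and $n$ the *twins*. Every agent has a self-loop. For $i,j\le N$, agent $i$ sends to $j$ exactly when $j\ge i-1$. Agents 1 and 2 also send to both twins. Two more links are set by the following rule.

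> The twin with the larger message $x_{i,t}-\alpha_ty_{i,t}$ sends to agent 1. The other twin sends to agent 2. Ties are broken by index.

On each edge $j\to i$, use the uniform weights $[A_t]_{ij}=1/\mathrm{indeg}(i)$ and $[B_t]_{ij}=1/\mathrm{outdeg}(j)$. Only two configurations $(A^\pm,B^\pm)$ occur, and both satisfy Assumption 3. Let $\bar A,\bar B$ be their averages, with stochastic Perron vectors $\phi^\top\bar A=\phi^\top$ and $\bar B\pi=\pi$.

**Lemma 6.** We have

$$\frac{[\phi]_1}{48\,n\,\phi^\top\pi}\ge\Lambda_n:=\frac{(n-1)!}{16\,n\,5^{\,n-1}}.$$

**Theorem 2.** Use this network, and let $\alpha_t>0$ be any nonincreasing sequence with $\sum_t\alpha_t=\infty$.

(a) Let $\hat f_{i,t}(x;\xi)=\frac\mu2x^2+\xi x$, where the samples are identically distributed, centered and square integrable. Put $\sigma_1=\mathbb E|\xi-\xi'|$ for two independent copies. For every $\beta\in(0,1]$, the method (3)–(4) satisfies

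$$\limsup_{T\to\infty}\frac{R_T}T\ge\frac{(\Lambda_n\,\beta\,\sigma_1)^2}{2\mu}.$$

(b) Let $\hat f_{i,t}(x;\xi)=\frac12(\zeta x-\sigma\zeta')^2$, where $\xi=(\zeta,\zeta')\sim N(0,I_2)$ and $\sigma>0$. If $n$ exceeds an absolute constant and $\alpha_\infty$ is below a positive threshold depending on $n$, then S-AB satisfies $\limsup_TR_T/T=\infty$.

*Proof.* Suppose $R_T=O(T)$, since otherwise there is nothing to prove. Then $X_t$ is tame. In (a), $Z_t-\mu X_t$ is an exponential average of the samples. In (b), $Z_t=g_t$ and $\mu=1$. In both cases $Z_t$ is tame and $\mathbb EZ_t=\mu\,\mathbb EX_t$. By Lemma 4, $Y_t$ is tame, so Lemma 3 applies to all the sequences below.

Let $\mathbf e_i$ be the coordinate vectors, and put

$$\mathbf v=\mathbf e_{n-1}-\mathbf e_n,\qquad\mathbf p=\tfrac13\mathbf e_1-\tfrac14\mathbf e_2,\qquad\mathbf c=\mathbf e_1-\mathbf e_2.$$

Agents 1 and 2 have in-degrees 3 and 4, and each twin has out-degree 2. Hence

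$$A^\pm=\bar A\pm\tfrac12\mathbf p\mathbf v^\top,\qquad B^\pm=\bar B\pm\tfrac14\mathbf c\mathbf v^\top,\qquad\mathbf v^\top B^\pm=\tfrac12\mathbf v^\top.$$

Agents 1 and 2 both send to everyone, so $\bar A\mathbf c=\bar B\mathbf c=0$. It follows that $\phi^\top\mathbf c=0$ and $\phi^\top\mathbf p=[\phi]_1/12$. With $\Gamma_t=\mathbf v^\top(X_t-\alpha_tY_t)$, the rule gives

$$X_{t+1}=\bar A(X_t-\alpha_tY_t)+\tfrac12|\Gamma_t|\,\mathbf p. \tag{12}$$

Averaging the $Y$-recursion shows that $\langle Y\rangle-\bar B\langle Y\rangle$ is a multiple of $\mathbf c$. Since $\bar B\mathbf c=0$ and $\mathbf 1^\top Y_t=\mathbf 1^\top Z_t$, we get

$$\langle Y\rangle\in\mu n\langle\bar x\rangle\,\pi+\mathbb R\mathbf c.$$

Multiply (12) by $\phi^\top$, sum over $t<T_k$, and divide by $S_{T_k}$. The telescoping terms vanish in the limit. Lemma 6 then gives

$$\mu\langle\bar x\rangle=\frac{[\phi]_1}{24\,n\,\phi^\top\pi}\,\varrho\ \ge\ 2\Lambda_n\varrho,\qquad\varrho=\lim_k\frac1{S_{T_k}}\sum_{t<T_k}\mathbb E|\Gamma_t|. \tag{13}$$

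(a) For $t\ge1$, the variable $\Gamma_t$ is the sum of an $\mathcal F_{t-1}$-measurable term and $-\frac12\alpha_t\beta(\xi_{n-1,t}-\xi_{n,t})$. The latter is symmetric and independent of the former. Hence $\mathbb E|\Gamma_t|\ge\alpha_t\beta\sigma_1/2$, and (13) gives $\mu\langle\bar x\rangle\ge\Lambda_n\beta\sigma_1$. By convexity and Lemma 3, $\limsup R_T/T\ge\frac\mu2\langle\bar x\rangle^2$.

(b) The sample $\xi_{n,t}$ enters $\Gamma_t$ only through $\frac12\alpha_t(\zeta^2x_{n,t}-\sigma\zeta\zeta')$. The map

$$(x,s)\mapsto\inf_{y\in\mathbb R}\mathbb E|\zeta^2x-s\zeta\zeta'-y|$$

is a norm on $\mathbb R^2$. Conditioning on $\mathcal F_{t-1}$ and on the other twin's sample gives $\mathbb E|\Gamma_t|\ge c_0\alpha_t(\mathbb E|x_{n,t}|+\sigma)$, with $c_0>0$ absolute. Thus $\varrho\ge c_0(|\langle x_n\rangle|+\sigma)$.

Averaging (12) gives

$$(I-\bar A)\langle X\rangle=-\alpha_\infty n\langle\bar x\rangle\bar A\pi+\tfrac12\langle|\Gamma|\rangle\mathbf p.$$

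Multiplication by $\phi^\top$ shows that $\langle|\Gamma|\rangle$ is a multiple of $\alpha_\infty\langle\bar x\rangle$, with a coefficient depending only on $n$. Since the kernel of $I-\bar A$ is $\mathbb R\mathbf 1$, we obtain $|\langle x_n\rangle-\langle\bar x\rangle|\le C_n\alpha_\infty|\langle\bar x\rangle|$. If $C_n\alpha_\infty\le1/2$, then (13) implies

$$\langle\bar x\rangle\ge c_0\Lambda_n\big(|\langle\bar x\rangle|+2\sigma\big).$$

This is impossible once $c_0\Lambda_n\ge1$. ∎

**Remark 2.** For Gaussian noise, $\sigma_1$ exceeds the standard deviation. Theorems 1 and 2 therefore give $\mathfrak b\ge\Lambda_n$ for S-AB on this family. Conversely, (8) gives $\mathfrak b\le\sqrt n\sup\|\psi_s\|/\underline\eta$. Uniform weights satisfy Assumption 3 with $a=1/n$, so Lemmas 1 and 4 bound this by $n^{O(n)}$. The worst-case value of $\mathfrak b$ for uniform weights is thus $n^{\Theta(n)}$.

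#### The limits of ordinary momentum

Take two agents and $0<a\le1/4$. Put $\pi=(1-a,a)^\top$, let $B_t=\pi\mathbf 1^\top$, and let $A_t$ be either $\mathbf 1\pi^\top$ or $\mathbf 1(\mathbf 1-\pi)^\top$. The agents then share one decision $x_t$. For $t\ge1$, recursion (3) becomes

$$x_{t+1}=x_t-\alpha\eta_t\bar z_t,\qquad\eta_t\in\{1-\vartheta,\,1+\vartheta\},\qquad\vartheta=(1-2a)^2\ge\tfrac14, \tag{14}$$

where the schedule chooses $\eta_t$.

**Theorem 3.** Use this family, and let $\sigma,q>0$.

(a) For either estimator, (4) or (5), and for every $\alpha>0$ and $\beta\in(0,1]$, there are a static scalar problem and an adaptive schedule with $\limsup_TR_T/T\ge\beta\sigma^2/(400\mu)$.

(b) For momentum (5), and for every $\alpha\le1/L$ and $\beta\in(0,1]$, there are a scalar problem with $q_t\le q$ and an adaptive schedule such that

$$\limsup_{T\to\infty}\frac{R_T}T\ge\frac c\mu\Big(\frac\kappa a\Big)^{2/3}(\sigma^2q)^{2/3},$$

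where $c>0$ is absolute.

All these problems satisfy Assumptions 1 and 2.

*Proof.* (a) Take $f_{i,t}(x)=\frac\mu2x^2$ with additive $N(0,\sigma^2)$ noise. Choose $\eta_t=1+\vartheta$ exactly when $\bar z_t<0$. We may assume $R_T=O(T)$. Averaging (14) gives $\langle\bar z\rangle=\vartheta\langle|\bar z|\rangle$.

Write $\bar z_t=\mu\tilde x_t+\epsilon_t$. Here $\tilde x_t=x_t$ for (4), while $\tilde x_t$ is the exponential average of $x_t$ for (5). In both cases $\epsilon_t$ is a centered Gaussian variable of variance at least $\beta\sigma^2/4$, and $\langle|\tilde x|\rangle\le\langle|x|\rangle$. Therefore

$$0.39\,\sigma\sqrt\beta\le\langle|\epsilon|\rangle\le4\langle\bar z\rangle+\mu\langle|\tilde x|\rangle\le5\mu\langle|x|\rangle.$$

The claim follows from $\limsup R_T/T\ge\frac\mu2\langle|x|\rangle^2$.

(b) First suppose $\beta\le c_1\alpha L$, where $c_1$ is a small absolute constant. We use parametric resonance. Take $f_{i,t}(x)=\frac L2x^2$ with the same noise. Put $\tau=\sqrt{\alpha\beta L}$ and $p_t=-\alpha\bar z_t/\tau$. Apart from the noise,

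$$x_{t+1}=x_t+\tau\eta_tp_t,\qquad p_{t+1}=(1-\beta)p_t-\tau x_{t+1}.$$

Both $\tau$ and $\beta/\tau$ are at most $\sqrt{c_1}$. As $c_1\to0$, the recursion over $O(1/\tau)$ rounds therefore converges to the flow of $\dot x=\eta p$, $\dot p=-x$, uniformly in $\vartheta$. A quarter period of this flow maps $(x,p)$ to $(\sqrt\eta\,p,-x/\sqrt\eta)$.

Alternate the two gains for one quarter period, which realizes $\eta=1$ in the limit. Then use $1+\vartheta$ for one quarter period, and repeat. The limiting transition matrix of a cycle is

$$-\operatorname{diag}\big((1+\vartheta)^{1/2},\,(1+\vartheta)^{-1/2}\big).$$

For small $c_1$, the true matrix thus has spectral radius greater than one. The noise of one cycle has nonsingular covariance, so the regret grows exponentially.

Now suppose $\beta>c_1\alpha L$. Take $f_{i,t}(x)=\frac\mu2(x-tq/\mu)^2$ without noise, and set $\eta_t=1-\vartheta\le4a$. If $R_T=O(T)$, averaging (5) and (14) gives

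$$q/\mu=-\alpha(1-\vartheta)\mu\,\langle x_t-x_t^*\rangle.$$

Consequently,

$$\limsup_T\frac{R_T}T\ge\frac{q^2}{32a^2\alpha^2\mu^3}\ge\frac{c_1^2\kappa^2q^2}{32a^2\beta^2\mu}.$$

The larger of this bound and the bound in (a) has the stated order. ∎

#### Optimality of the hybrid estimator

In this part, $C$ depends only on $n,a,\mu,L$. Put $I_0^2=\sigma^2+\sum_i\|\nabla f_{i,0}(x_0)\|^2$. For TV-HSGT, the errors $e_{i,t}=z_{i,t}-\nabla f_{i,t}(x_{i,t})$ satisfy

$$e_{i,t+1}=(1-\beta)(e_{i,t}-d_{i,t})+m_{i,t+1}, \tag{15}$$

where

$$d_{i,t}=(\nabla f_{i,t+1}-\nabla f_{i,t})(x_{i,t}),\qquad m_{i,t+1}=\delta_{i,t+1}(x_{i,t+1})-(1-\beta)\delta_{i,t+1}(x_{i,t}).$$

We have $\|d_{i,t}\|\le q_t$. Since $X_{t+1}$ is $\mathcal F_t$-measurable, the $m_{i,t}$ are martingale differences under every adaptive schedule. Let $M_t$ be the matrix with these rows.

The coefficients of (15) do not involve the network. The next lemma shows that the true gradient follows $-\bar e_t$. It is then $\beta$, rather than the schedule, that sets the weight of each sample.

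**Lemma 7.** There is $\alpha_0=\alpha_0(n,a,\mu,L)\in(0,1]$ with the following property. For $\beta\le\alpha\le\alpha_0$ and every adaptive schedule, with $\mathsf m=I_0+[M]$,

$$\max_i\big[\nabla f_t(x_{i,t})+\bar e_t\big]+\frac1\alpha\big[X_{t+1}-X_t\big]\le C\Big(\frac{\sqrt{Q_T}}\alpha+\frac{\mathsf m}{\sqrt\alpha}\Big). \tag{16}$$

**Theorem 4.** Let Assumptions 1–3 hold. There is $\varepsilon_0=\varepsilon_0(n,a,\mu,L)\in(0,1]$ such that, whenever $\sqrt\alpha+\sqrt{\beta/\alpha}\le\varepsilon_0$, TV-HSGT satisfies

$$R_T\le\frac2\mu\Big(\frac{Q_T}{\beta^2}+\frac{\beta\sigma^2T}n\Big)+\frac{CI_0^2}\beta$$

for every $T$ and every adaptive schedule.

*Proof.* Put $\varepsilon=\sqrt\alpha+\sqrt{\beta/\alpha}$ and

$$\mathsf G=\max_i[\nabla f_t(x_{i,t})],\qquad\mathsf S=\frac{\sqrt{Q_T}}\beta+\sigma\sqrt{\frac{\beta T}n},\qquad\iota=\frac{I_0}{\sqrt\beta}.$$

We may assume $Q_T<\infty$. All the norms are then finite, by induction over the finite horizon.

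Split $m_{i,t}=\beta\delta_{i,t}(x_t^*)+m'_{i,t}$, where

$$m'_{i,t}=\beta\big(\delta_{i,t}(x_{i,t})-\delta_{i,t}(x_t^*)\big)+(1-\beta)\big(\delta_{i,t}(x_{i,t})-\delta_{i,t}(x_{i,t-1})\big).$$

Both parts are martingale differences. Assumptions 1 and 2, together with (16), give

$$[M']\le C\big(\beta\mathsf G+\sqrt{Q_T}+\sqrt\alpha\,\mathsf m\big).$$

Since $\sqrt\beta\le\sqrt\alpha\le\varepsilon$, it follows that

$$\frac{[M']}{\sqrt\beta}\le C\varepsilon\Big(\mathsf G+\mathsf S+\frac{\mathsf m}{\sqrt\beta}\Big),\qquad\frac{\mathsf m}{\sqrt\beta}\le\iota+n\mathsf S+\frac{[M']}{\sqrt\beta}.$$

For small $\varepsilon_0$, these imply $\mathsf m/\sqrt\beta\le C(\iota+\mathsf S+\mathsf G)$. Hence both $[M']/\sqrt\beta$ and the right side of (16) are at most $C\varepsilon(\iota+\mathsf S+\mathsf G)$.

Now average (15) over the agents. By independence, the mean of the vectors $\delta_{i,t}(x_t^*)$ has second moment at most $\sigma^2/n$. Applying Lemma 2(a) and (b) to the separate inputs gives

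$$[\bar e]\le\mathsf S+C\iota+[M']/\sqrt\beta.$$

Together with (16), this yields

$$\mathsf G\le\mathsf S+C\iota+C\varepsilon(\mathsf S+\mathsf G).$$

For small $\varepsilon_0$, we conclude that $\mathsf G^2\le2\mathsf S^2+C\iota^2$. Strong convexity gives $R_T\le\mathsf G^2/(2\mu)$, which proves the bound. ∎

**Corollary 2.** Let $\sigma,q>0$ and $q_t\le q$, and fix $\alpha\le\varepsilon_0^2/4$. Suppose $\beta=(nq^2/\sigma^2)^{1/3}$ is at most $\alpha\varepsilon_0^2/4$. Then, on every adaptive schedule, TV-HSGT satisfies

$$\limsup_{T\to\infty}\frac{R_T}T\le\frac4\mu\Big(\frac{\sigma^2q}n\Big)^{2/3}.$$

Conversely, let $T$ be a multiple of $\lfloor1/\beta\rfloor$. For every algorithm, including a centralized one that observes all sample functions, some admissible problem has

$$\frac{R_T}T\ge\frac1{256\mu}\Big(\frac{\sigma^2q}n\Big)^{2/3}.$$

The proof is in the Appendix.

**Remark 3.** The exponent $2/3$ is known for centralized tracking [24]. Pairing a constant step size with a much slower hybrid estimator is the design principle of ROOT-SGD [20] for static, centralized problems. Theorem 4 shows that this design also removes the network from the leading terms, even when the network reacts to the samples. It covers the least-squares problem of Theorem 2(b), on which S-AB is unstable.

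The network still enters $\varepsilon_0$ and the initial term, and this dependence can be of order $n^{O(n)}$. Corollary 2 is therefore a statement about slow drift and long horizons.

## 5 Numerical Examples

The values below come from the formulas above. No simulations are reported.

### 5.1 Two Agents

For S-AB on the family (14), formula (7) gives $\psi_s=\eta_s\mathbf 1/2$ for $s\ge1$. Let $\bar\gamma\sim N(0,1/2)$ be the mean of the two noise coordinates. The maximum of $\mathbb E[\eta(-\bar\gamma-b)]$ over rules for choosing $\eta$ is $\vartheta\,\mathbb E|b+\bar\gamma|-b$. By (8), $\mathfrak b$ is therefore the root of

$$\mathfrak b=\vartheta\,\mathbb E|\mathfrak b+\bar\gamma|.$$

This gives $\mathfrak b\approx0.14$ for $a=1/4$ and $\mathfrak b\approx0.42$ for $a=1/10$. The bias is thus a substantial fraction of a standard deviation even in the smallest network.

### 5.2 Uniform Weights

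For the network of Theorem 2, the following are lower bounds on $\Lambda_n$, and hence on $\mathfrak b$.

| $n$ | 20 | 30 | 40 |
|---|---|---|---|
| Lower bound | $19$ | $9.8\times10^7$ | $1.7\times10^{16}$ |

The gradient acts through the small overlap $\phi^\top\pi$, whereas the term $|\Gamma_t|$ in (12) does not. The small overlap also means that the full bias takes a long time to develop.

## 6 Conclusion

A directed network that reacts to its agents can turn zero-mean noise into a persistent error. For linear methods with fading memory under Gaussian noise, one number determines this error in the small-step limit, and it vanishes exactly for predictable methods. For push–pull, the number can grow factorially with the size of the network. Hybrid variance reduction restores the centralized minimax regret for slow drift, which neither a smaller step size nor ordinary momentum achieves. Two questions remain open: the sharp network dependence of $\varepsilon_0$, and the exact bias under anisotropic or state-dependent noise.

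## Appendix

### A Proofs of Lemmas 1–3

*Lemma 1.* The set of agents reached from any given agent grows in every round until it contains everyone. Every product of $n$ consecutive matrices therefore has all entries at least $a^n$. Such a product contracts $\ell_1$-distances between stochastic vectors by a factor of at most $1-a^n$.

Hence any two rows of $A_{t:s}$, and any two columns of $B_{t:s}$, are within $\ell_1$-distance $4\lambda^{t-s}$. The convex hulls of the rows of $A_{t:s}$ are nested, and they shrink to a point $\phi_s^\top$. The identity $A_{t:s}=A_{t:s+1}A_s$ gives the recursion for $\phi_s$. The vector $\pi_t=B_{t:s}\pi_s$ is a convex combination of the columns of $B_{t:s}$. Its lower bound follows from positivity when $t\ge n$, and from the self-loops when $t<n$. ∎

*Lemma 2.* Part (a) is Young's convolution inequality on each sample path. Part (b) follows from the orthogonality of martingale differences. Both use $\sum_k(1-\theta)^{2k}\le1/\theta$. The first claim in (c) is the usual contraction of a gradient step. Applying it to $x$ and $x-\tau r$ gives the second. ∎

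*Lemma 3.* By Abel summation, an average with nonincreasing weights is a convex combination of Cesàro averages. Since $S_T\to\infty$, any fixed initial set of these has vanishing weight. This gives $\sum_{t<T}\alpha_t\mathbb E\|u_t\|^2=O(S_T)$ and, by Jensen's inequality, the last assertion.

Tameness provides times with bounded second moments. Passing to a subsequence makes the averages converge.

Summation by parts writes $\sum_{t<T}\alpha_t\mathbb E(u_{t+1}-u_t)$ as $-\alpha_0\mathbb Eu_0+\sum_{t=1}^Tc_t\mathbb Eu_t$, where $0\le c_t\le\alpha_{t-1}$ and $\sum_tc_t=\alpha_0$. By Cauchy–Schwarz this is $O(\sqrt{S_T})$, which proves shift invariance. Cauchy–Schwarz also gives $\sum_{t<T}\alpha_t(\alpha_t-\alpha_\infty)\mathbb E\|u_t\|=o(S_T)$. ∎

### B Proof of Lemma 4

The representation of $Y_t$ follows by induction. Since $\mathbf 1^\top(B_{s-1}-I)=0$, Lemma 1 gives the bound on $J_{t,s}$. For S-AB, take

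$$K_{t,s}=\sum_{r=s}^{t-1}A_{t:r}J_{r,s},\qquad\psi_s^\top=\sum_{r\ge s}\phi_r^\top J_{r,s}.$$

The second expression equals (7).

Lemma 1 gives $\|K_{t,s}-\mathbf 1\psi_s^\top\|\le C(t-s+1)\lambda^{t-s}$. This is (L1), after increasing $\lambda$. The matrix $K_{s+r,s}$ is a fixed function of $G_{s-1},\dots,G_{s+r-1}$, so (L1) implies (L2).

For (L3), telescoping gives

$$\sum_{s=u}^rJ_{r,s}=B_{r:u-1}=\pi_r\mathbf 1^\top+O(\lambda^{r-u}).$$

For $r>v$, we have $\sum_{s=u}^vJ_{r,s}=O(\lambda^{r-v})$. Exchanging the order of summation yields

$$\sum_{s=u}^v\psi_s=\sum_{r=u}^v(\phi_r^\top\pi_r)\mathbf 1+O(1).\qquad∎$$

### C Proof of Lemma 5

Fix a horizon $T$, and put $H=1+\max_{t\le T}\|X_t-\mathbf 1x^{*\top}\|_{L^2}<\infty$. Then $\|g_t\|_{L^2}\le CH$ for $t\le T$. In this proof, $O(\cdot)$ refers to the $L^2$ norm.

By (L1),

$$x_{i,t}=x_0-\alpha\sum_{s<t}g_s^\top\psi_s+O(\alpha H).$$

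Hence $x_{i,t}-w_k=O(\alpha mH)$ in block $k$, and

$$w_{k+1}-w_k=-\alpha\sum_{j<m}g_{km+j}^\top\psi_{km+j}+O(\alpha H).$$

Let $\delta_t$ be the matrix with rows $\delta_{i,t}$, and define

$$\tilde\psi_j=\psi_j(G_{km},\dots,G_{km+m-1},G^\circ,G^\circ,\dots),\qquad\Theta_k=\sum_{j<m}\tilde\psi_j^\top\mathbf 1,\qquad W_k=\sum_{j<m}\delta_{km+j}^\top\tilde\psi_j.$$

We make three substitutions in the block increment.

- By (L2), $\|\psi_{km+j}-\tilde\psi_j\|\le C\lambda^{\min(j,m-j)}$. Replacing $\psi$ by $\tilde\psi$ costs $O(\alpha H)$.
- Evaluating all the true gradients at $w_k$ costs $O(\alpha^2m^2H)=O(\alpha H)$.
- By (L3), $\sum_j\tilde\psi_j$ is within a constant of $\Theta_k\mathbf 1/n$. Making this replacement costs $O(\alpha H)$.

Conditions (L1) and (L3) also give $\Theta_k\in[cm,Cm]$ for large $m$. We obtain

$$w_{k+1}=w_k-\alpha\big(\Theta_k\nabla f(w_k)+W_k\big)+O(\alpha H),\qquad W_k=O(m). \tag{17}$$

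For large $m$ we have $\alpha\Theta_k\le1/L$, so Lemma 2(c) gives

$$\|w_{k+1}-x^*\|_{L^2}\le(1-c\alpha m)\|w_k-x^*\|_{L^2}+C\alpha(m+H).$$

Combining this with the estimate inside each block gives $H\le C+CH/m$. Thus $H\le C$ for large $m$, uniformly in $T$. This proves the first assertion. A second-order expansion of $U$ in (17), with $\alpha^2m^2\le\alpha$, proves (9).

Finally, condition on $\mathcal F_{km-1}$ and put $\gamma_j=\delta_{km+j}u/\nu$. These are independent $N(0,I_n)$ vectors. They are also independent of the noise components orthogonal to $u$. With those components as the seed, the schedule in block $k$ is an $m$-round policy, so (8) gives (10). Running a nearly optimal policy on these vectors proves the last assertion. ∎

### D Proof of Corollary 1

Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For a future $\omega=(\omega_0,\omega_1,\dots)$, put

$$\phi(\omega)=\phi_0,\qquad h(\omega)^\top=\sum_{r\ge0}\phi_r^\top B_{r:0}\Pi.$$

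By (7), $\Psi=\phi(\omega)-(I-B'^\top)h(\omega)$, where $B'$ is the matrix at time $-1$. Placing a configuration $(A,B)$ in front of $\omega$ acts by

$$(\phi,h)\mapsto\big(A^\top\phi,\ \Pi(A^\top\phi+B^\top h)\big). \tag{18}$$

Suppose the method is predictable, and choose $(A,B)\in\mathcal N$ with $B$ invertible. The differences $\Delta\phi,\Delta h$ between any two futures satisfy $\Delta\phi=(I-B^\top)\Delta h$. The same relation holds after applying (18), so

$$A^\top\Delta\phi=(I-B^\top)A^\top\Delta\phi+B^\top\Delta\phi.$$

Invertibility gives $A^\top\Delta\phi=\Delta\phi$. Since $\mathbf 1^\top\Delta\phi=0$, the Perron–Frobenius theorem gives $\Delta\phi=0$. Then $B^\top\Delta h=\Delta h$ and $\mathbf 1^\top\Delta h=0$, so $\Delta h=0$. Thus $\phi$ and $h$ are constant, and (18) gives (11).

Conversely, assume (11). Then $\phi_r=\phi$ for all $r$, and $\phi^\top$ agrees with $h^\top(I-B_r)$ on zero-sum vectors. The series for $h(\omega)$ telescopes to $\Pi h$. Hence $\Psi$ depends only on $B'$, and Theorem 1(iii) applies. ∎

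### E Proof of Lemma 6

In this proof, subscripts denote coordinates. For $2\le i<N$, balance the stationary flow across the boundary of $\{1,\dots,i\}\cup\{n-1,n\}$.

For the chain $\bar A$, the only exit is from $i$ to $i+1$, with probability at most $1/(i+1)$. State $i+1$ enters the set with probability at least $i/(i+2)\ge1/2$. Hence $\phi_{i+1}\le2\phi_i/(i+1)$. The first two columns of $\bar A$ are equal, so $\phi_2=\phi_1$ and

$$\phi_i\le\phi_1\,2^{i-1}/i!\qquad(1\le i\le N).$$

For the chain $\bar B^\top$, the only entrance is from $i+1$ to $i$, with probability $1/(N-i+1)$. A state $i\ge3$ exits with probability $(N-i)/(N-i+2)\ge1/3$. When $i=2$, states 1 and 2 each exit with probability $(N-2)/(N+2)\ge1/3$. Therefore

$$\pi_i\le\frac{3^{N-i}}{(N+1-i)!}\quad(3\le i\le N),\qquad\pi_1+\pi_2\le\frac{3^{N-2}}{(N-1)!}.$$

For each twin $j$, the stationary equations give $\phi_j=7\phi_1/16$ and $\pi_j=2(\pi_1+\pi_2)/n$. The twins thus contribute at most $\phi_1(\pi_1+\pi_2)$ to $\phi^\top\pi$. By the binomial theorem,

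$$\phi^\top\pi\le2\phi_1\sum_{i=2}^N\frac{2^{i-1}3^{N-i}}{i!\,(N+1-i)!}\le\frac{\phi_1\,5^{N+1}}{3\,(N+1)!}.$$

Substituting $N+1=n-1$ proves the lemma. ∎

### F Proof of Lemma 7

Write $\mathsf q=\sqrt{Q_T}$, and let $E_t$ have rows $e_{i,t}$. Assumptions 1 and 2 give $\|E_0\|_{L^2}+\|Z_0\|_{L^2}\le CI_0$. By (15) and Lemma 2, $[E]\le C(\mathsf m/\sqrt\beta+\mathsf q/\beta)$. Hence $P_t=E_{t+1}-E_t-M_{t+1}$ satisfies

$$[P]\le\beta[E]+\sqrt n\,\mathsf q\le C(\sqrt\beta\,\mathsf m+\mathsf q). \tag{19}$$

*Consensus and tracking errors.* Put

$$\hat x_t=X_t^\top\phi_t,\qquad\tilde X_t=X_t-\mathbf 1\hat x_t^\top,\qquad\tilde Y_t=Y_t-n\pi_t\bar z_t^\top.$$

Unrolling (3) gives $\hat x_{t+1}=\hat x_t-\alpha Y_t^\top\phi_t$ and

$$\tilde X_t=-\alpha\sum_{s<t}(A_{t:s}-\mathbf 1\phi_s^\top)Y_s,$$

$$\tilde Y_t=(B_{t:0}-\pi_t\mathbf 1^\top)Z_0+\sum_{s<t}(B_{t:s}-\pi_t\mathbf 1^\top)(Z_{s+1}-Z_s).$$

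We also have

$$\|Z_{t+1}-Z_t\|\le L\|X_{t+1}-X_t\|+\sqrt n\,q_t+\|P_t\|+\|M_{t+1}\|.$$

Applying Lemma 1 and Young's inequality on each sample path yields

$$[\tilde X]+[X_{t+1}-X_t]\le C\alpha[Y],\qquad[\tilde Y]\le C(\alpha[Y]+\mathsf q+\mathsf m). \tag{20}$$

*The descent direction.* The vector $\hat x_t$ depends on future samples, so martingale orthogonality cannot be applied to its recursion. We first remove the martingale with a filter whose coefficients are deterministic. Let

$$u_0=0,\qquad u_{t+1}=(1-\alpha)u_t+\bar m_{t+1},\qquad r_t=\nabla f_t(\hat x_t)+\bar e_t-u_t.$$

Lemma 2(b) gives $[u]\le\mathsf m/\sqrt\alpha$. Smoothness gives $\|\bar z_t-r_t-u_t\|\le C\|\tilde X_t\|$. With $\eta_t=n\phi_t^\top\pi_t\in[a^n,n]$, we therefore have

$$\|\hat x_{t+1}-(\hat x_t-\alpha\eta_tr_t)\|\le C\alpha\big(\|u_t\|+\|\tilde X_t\|+\|\tilde Y_t\|\big).$$

The martingale term cancels in the increment of $r_t$:

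$$r_{t+1}-r_t=\nabla f_{t+1}(\hat x_{t+1})-\nabla f_t(\hat x_t)+\bar p_t+\alpha u_t,$$

where $\bar p_t$ is the mean of the rows of $P_t$. For $\alpha\le1/(nL)$, Lemma 2(c) now gives, on every sample path,

$$\|r_{t+1}\|\le(1-\alpha\mu a^n)\|r_t\|+C\alpha\big(\|u_t\|+\|\tilde X_t\|+\|\tilde Y_t\|\big)+q_t+\|P_t\|.$$

Using Lemma 2(a), (19), (20) and $\beta\le\alpha$, we obtain

$$[r]\le C\big(\alpha[Y]+\mathsf q/\alpha+\mathsf m/\sqrt\alpha\big).$$

Also $[Y]\le[\tilde Y]+C([r]+[u]+[\tilde X])$. For small $\alpha_0$, the terms $C\alpha[Y]$ can be absorbed, which leaves

$$[Y]+[r]+[u]\le C\big(\mathsf q/\alpha+\mathsf m/\sqrt\alpha\big).$$

Since $\|\nabla f_t(x_{i,t})+\bar e_t\|\le\|r_t\|+\|u_t\|+L\|\tilde X_t\|$, inequality (16) follows from (20). ∎

### G Proof of Corollary 2

The upper bound follows by substitution in Theorem 4. The lower bound is the usual blockwise testing argument, as in [25].

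Let $\ell=\lfloor1/\beta\rfloor\ge2$ and $\tau_s=\min(s,\ell-s)$. Then $\ell^3/16\le\sum_{s=1}^\ell\tau_s^2\le\ell^3/4$. Take

$$\hat f_{i,t}(x;\xi)=\tfrac\mu2(x-x_t^*)^2+\xi x,\qquad\xi\sim N(0,\sigma^2),\qquad x^*_{k\ell+s}=\epsilon_k\,q\tau_s/\mu\quad(0\le s\le\ell),$$

with independent uniform signs $\epsilon_k$. This problem has $q_t\le q$.

Flipping one sign changes the law of all the sample functions by a Kullback–Leibler divergence of $2nq^2\sum_s\tau_s^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every decision at time $k\ell+s$ therefore has mean squared error at least $\frac12(q\tau_s/\mu)^2$, averaged over the signs. For some choice of signs,

$$\frac{R_T}T\ge\frac{q^2\ell^2}{64\mu}\ge\frac{q^2}{256\,\mu\beta^2}=\frac1{256\mu}\Big(\frac{\sigma^2q}n\Big)^{2/3}.\qquad∎$$
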